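\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\Ov}{\textnormal{Ov}}
\newcommand{\Vol}{\textnormal{Vol}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{On Triangles and Overlap in Graph Generative Models:\\
A Proof by Revealing One Node}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the trade-off between triangle count
and \emph{overlap} that \citet{CMST23} established for edge independent, node
independent, and fully dependent graph models. The hardest of the three bounds
says that a node independent model on $n$ nodes has at most
$\frac16 n^3\,\Ov^{3/2}$ triangles in expectation. Its existing proof applies
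the Finner--Friedgut integral inequality to every triple of nodes and then
reduces to the edge independent bound. We remove both steps. After revealing
the embedding of a single node, we bound the number of triangles at that node
in two ways, each by ignoring some edges, and multiply the two bounds. The same
argument handles cycles of every length without induction. A small refinement
gives the exact maximum triangle count at each level, for every $n$ and every
overlap.
\end{abstract}

\section{Introduction}\label{sec:intro}

Random graphs are used as stand-ins for social, biological, and technological
networks, many of which are rich in triangles. A generative model can match the
triangle count of a network by always returning that network, but it then
generates nothing new. The meaningful question is how many triangles a model
can produce while its samples remain different from one another.

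\citet{CMST21,CMST23} made this question precise through the following
quantity. All graphs in this paper are simple and undirected, with node set
$[n]=\{1,\dots,n\}$. A \emph{model} is a distribution over their adjacency
matrices.

\begin{definition}[Overlap]\label{def:overlap}
Let $A,A'$ be independent samples from a model $\cA$. Its volume and overlap are
\[
\Vol(\cA)=\E\Big[\sum\nolimits_{i<j}A_{ij}\Big],\qquad
\Ov(\cA)=\frac{\E\big[\sum_{i<j}A_{ij}A'_{ij}\big]}{\Vol(\cA)} .
\]
We assume $\Vol(\cA)>0$, so that the overlap is defined.
\end{definition}

The main result of \citet{CMST23}, their Theorems 1--3, bounds the expected
triangle count by a power of the overlap. The exponent depends on how much
dependency the model allows between edges; see Table~\ref{tab:preview}. The two
extreme levels already have fairly short proofs. The difficulty lies in the
middle, node independent level, and that is where our main simplification
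takes place.

\medskip
\noindent\textbf{Contributions.}
\begin{itemize}
\item We prove all three triangle bounds from the definitions, with the same or
better constants. The node independent proof uses three elementary facts: a
sum of squares is nonnegative, $A_{ij}\le1$, and $\min(a,b)\le\sqrt{ab}$ for
$a,b\ge0$. It needs no integral inequality, no eigenvalues, and no appeal to
the edge independent case.
\item We prove the corresponding bounds on $k$-cycles (their Theorem 5) for all
$k\ge3$ at once, with explicit constants (Appendix~\ref{app:cycles}).
\item We show that the three examples of \citet{CMST23}, given there as
asymptotically tight, are exactly extremal for triangles
(Appendix~\ref{app:exact}).
\end{itemize}
The whole proof of the main result is Section~\ref{sec:proofs}. It does not
use the appendix.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
\toprule
Model & Bound on $6\,\E[\Delta]/n^3$ & Step that proves it here\\
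\midrule
Edge Independent & $\Ov(\cA)^3$ & fix a node, apply Cauchy--Schwarz\\
Node Independent & $\Ov(\cA)^{3/2}$ & reveal a node, drop edges in two ways\\
Fully Dependent & $\Ov(\cA)$ & drop two edges\\
\bottomrule
\end{tabular}
\caption{The three bounds on the number $\Delta$ of triangles. Each also uses
the one-line estimate \eqref{eq:vol}.}
\label{tab:preview}
\end{table}

\section{Related Work}\label{sec:related}

\citet{CMST21} introduced overlap and bounded cycle counts of edge independent
models through the eigenvalues of the edge probability matrix. \citet{CMST23}
defined the hierarchy and proved the theorems treated here; our numbering and
comparisons refer to their arXiv version. \citet{BYBS24} subsequently designed
edge dependent models that raise triangle counts while preserving overlap.

The only earlier proof of the node independent bound that we know of is that of
\citet{CMST23}. With $P=\E[A]$, it has four steps.
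\begin{enumerate}
\item[(i)] Triangle probabilities are written as integrals, and the inequality
of \citet{Finner92} and \citet{Friedgut04} gives
$\E[A_{ij}A_{ik}A_{jk}]\le\sqrt{P_{ij}P_{ik}P_{jk}}$.
\item[(ii)] Cauchy--Schwarz over all triples moves the square root outside the
sum.
\item[(iii)] The resulting sum is bounded as in the edge independent case, by a
discrete form of Friedgut's inequality.
\item[(iv)] Volume is bounded in terms of overlap.
\end{enumerate}
When the quoted inequalities are proved in the usual way, steps (i)--(iii) take
five applications of Cauchy--Schwarz. We keep step (iv) and replace the rest by
a count that takes none.

Other known inequalities could be quoted instead. The estimate in (i) follows
from the Loomis--Whitney inequality, as \citet{Renou19} note in a different
setting. One could also encode the whole model as a kernel on pairs (node,
embedding) and quote the graphon inequality $t(K_3,W)\le t(K_2,W)^{3/2}$
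\citep[Chapter 5]{Zhao23}. In both cases the work is then done by the quoted
result.

The counting device we use is classical. In a fixed graph with $m$ edges, a
node of degree $d$ lies in at most $\min(d^2/2,m)$ triangles; see, for example,
the proof of Theorem 2 in \citet{Rivin02}. Replacing such a minimum by a
geometric mean goes back to the slicing argument of \citet{LW49}, and
\citet[Section 2.2]{NRR13} use it to analyze triangle listing. Our contribution
is the observation that this count applies directly to a node independent
model, provided that exactly one embedding is revealed.

\section{The Hierarchy and Its Triangle Bounds}\label{sec:hierarchy}

We recall the three classes, each with its bound and a matching example. The
definitions, the examples, and the bounds (up to the constant in
Theorem~\ref{thm:fd}) are from \citet{CMST21,CMST23}. Throughout, $A$ is a
sample from $\cA$ and $\Delta(A)$ is its number of triangles. In each example,
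every edge has probability $p\in(0,1]$, so the overlap is $p$.

\subsection{Edge Independent (EI) Models}

\begin{definition}
A model is edge independent if the entries $A_{ij}$, $i<j$, are mutually
independent.
\end{definition}

\begin{theorem}\label{thm:ei}
If $\cA$ is edge independent, then
\[
\E[\Delta(A)]\le\tfrac16\big(2\,\Ov(\cA)\Vol(\cA)\big)^{3/2}
\le\tfrac16n^3\,\Ov(\cA)^3 .
\]
\end{theorem}

The matching example is $G(n,p)$, with $\binom n3p^3$ expected triangles.

\subsection{Fully Dependent (FD) Models}

\begin{definition}
The fully dependent class consists of all models.
\end{definition}

\begin{theorem}\label{thm:fd}
Every model $\cA$ satisfies $\E[\Delta(A)]\le\frac16n^3\,\Ov(\cA)$.
\end{theorem}

\citet{CMST23} state this with $\frac12$ in place of $\frac16$. The matching
example is the graph that is complete with probability $p$ and empty otherwise,
with $\binom n3p$ expected triangles.

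\subsection{Node Independent (NI) Models}

\begin{definition}\label{def:ni}
A model is node independent if it can be sampled as follows. Draw mutually
independent embeddings $x_1,\dots,x_n$, not necessarily identically
distributed, in a measurable space $\mathcal E$. Given the embeddings, include
each edge $ij$ independently with probability $e(x_i,x_j)$, where
$e:\mathcal E\times\mathcal E\to[0,1]$ is symmetric and measurable.
\end{definition}

\begin{theorem}\label{thm:ni}
If $\cA$ is node independent, then
\[
\E[\Delta(A)]\le\tfrac16\big(2\,\Vol(\cA)\big)^{3/2}
\le\tfrac16n^3\,\Ov(\cA)^{3/2}.
\]
\end{theorem}

The matching example selects each node independently with probability
$\sqrt p$ and places a clique on the selected nodes. It has $\binom n3p^{3/2}$
expected triangles.

\section{Proof of Main Results}\label{sec:proofs}

\subsection{Preliminaries}

Unless restricted, every summation index ranges over $[n]$. Since $A$ has zero
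diagonal,
\[
6\,\Delta(A)=\sum\nolimits_{i,j,k}A_{ij}A_{ik}A_{jk},
\]
and only triples of distinct indices contribute. Write
\[
P=\E[A],\qquad M=\sum\nolimits_{i,j}P_{ij}=2\,\Vol(\cA),\qquad
\omega=\Ov(\cA).
\]
The two samples in Definition~\ref{def:overlap} are independent, so
$\sum_{i,j}P_{ij}^2=\omega M$. In particular $\omega>0$. Expanding the square
in $0\le\sum_{i\ne j}(P_{ij}-\omega)^2=\omega M-2\omega M+n(n-1)\omega^2$ and
dividing by $\omega$ gives
\begin{equation}\label{eq:vol}
M\le n(n-1)\,\omega\le n^2\omega .
\end{equation}
This is step (iv) of Section~\ref{sec:related}.

\subsection{Proofs of the Triangle Bounds}

\paragraph{Edge independent.}
The following is the standard Cauchy--Schwarz calculation, included for
completeness.

\begin{proof}[Proof of Theorem~\ref{thm:ei}]
Use independence, then Cauchy--Schwarz over the pairs $(j,k)$, then
\eqref{eq:vol}:
\[
6\,\E[\Delta(A)]=\sum_i\sum_{j,k}(P_{ij}P_{ik})\,P_{jk}
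\le\sum_i\Big(\sum_jP_{ij}^2\Big)\sqrt{\omega M}
=(\omega M)^{3/2}\le n^3\omega^3. \qedhere
\]
\end{proof}

\paragraph{Fully dependent.}
As in the original proof, we keep one edge of each triangle.

\begin{proof}[Proof of Theorem~\ref{thm:fd}]
Since $A_{ik}A_{jk}\le1$, we have
$6\,\E[\Delta(A)]\le\sum_{i,j,k}P_{ij}=nM\le n^3\omega$.
\end{proof}

\paragraph{Node independent.}
Let $\E_i$ denote expectation conditioned on the single embedding $x_i$.

\begin{proof}[Proof of Theorem~\ref{thm:ni}]
Fix a node $i$. Given $x_i$, the other embeddings are still independent and
keep their original distributions. Hence, for distinct $i,j,k$,
\begin{equation}\label{eq:indep}
\E_i[A_{ij}A_{ik}]=\E_i[e(x_i,x_j)\,e(x_i,x_k)]=\E_i[A_{ij}]\,\E_i[A_{ik}],
\qquad \E_i[A_{jk}]=P_{jk}.
\end{equation}
Put
\[
d_i=\sum\nolimits_j\E_i[A_{ij}],\qquad
t_i=\sum\nolimits_{j,k}\E_i[A_{ij}A_{ik}A_{jk}].
\]
Only distinct $i,j,k$ contribute to $t_i$. By \eqref{eq:indep}, dropping the
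factor $A_{jk}$ from these terms gives $t_i\le d_i^2$, while dropping
$A_{ij}A_{ik}$ gives $t_i\le M$. Multiplying the two bounds,
$t_i\le d_i\sqrt M$. Now take expectations, sum over $i$, and apply
\eqref{eq:vol}:
\[
6\,\E[\Delta(A)]=\sum_i\E[t_i]\le\sqrt M\sum_i\E[d_i]=M^{3/2}
\le n^3\omega^{3/2}. \qedhere
\]
\end{proof}

It matters that exactly one embedding is revealed. If none is, the two edges at
$i$ may be correlated, and the first identity in \eqref{eq:indep} fails. If the
whole graph is revealed, the count gives $6\,\E[\Delta(A)]\le\E[(2m)^{3/2}]$,
where $m$ is the random number of edges, and this can be far larger than
$M^{3/2}$. For instance, let each node independently become a hub, adjacent to
all other nodes, with probability $n^{-2}$. Then $M\le2$, but $m\ge n-1$ with
probability at least $1/(2n)$, so $\E[m^{3/2}]=\Omega(\sqrt n)$. Revealing
$x_i$ alone makes the edges at $i$ independent and leaves the distribution of
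the rest of the graph unchanged.

\section{Conclusion}

The node independent triangle bound follows from a classical count applied
after one conditioning. The proof also shows how little of
Definition~\ref{def:ni} is needed. It works for any model that admits random
variables $x_1,\dots,x_n$ such that, given $x_i$, the edges at $i$ are pairwise
uncorrelated and all other edges keep their probabilities. It would be
interesting to know whether quantitative relaxations of these two conditions
give natural classes of models with exponents between $1$ and $3/2$.

\appendix

\section{Further Theoretical Results}

\subsection{Bounds for \texorpdfstring{$k$}{k}-cycles}\label{app:cycles}

Let $C_k(A)$ be the number of $k$-cycles in $A$. For node independent models,
\citet{CMST23} bound its expectation using a $k$-fold integral inequality,
proved by induction. Here it is enough to color the edges of the cycle
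alternately and drop one color at a time. For $k=3$ this is exactly the
argument of Section~\ref{sec:proofs}.

\begin{theorem}\label{thm:cycles}
Let $k\ge3$. Then $\E[C_k(A)]\le\frac{n^k}{2k}\,\Ov(\cA)^{\alpha}$, where
$\alpha=k$ for edge independent models, $\alpha=k/2$ for node independent
models, and $\alpha=1$ for fully dependent models.
\end{theorem}

\begin{proof}
Let $V_i$ be the set of sequences $v=(v_0,\dots,v_k)$ in which $v_0=v_k=i$ and
$v_1,\dots,v_{k-1}$ are distinct nodes other than $i$. Call the edge
$v_{s-1}v_s$ red if $s$ is odd and blue if $s$ is even. For a symmetric
nonnegative matrix $U$, let $R_v(U)$ and $B_v(U)$ be the products of its
entries over the red and the blue edges. A cycle has $k$ starting points and
two directions, so
\[
2k\,C_k(A)=\sum_i\sum_{v\in V_i}R_v(A)\,B_v(A).
\]
Each of $v_1,\dots,v_{k-1}$ lies on exactly one red edge. Letting these nodes
range freely over $[n]\setminus\{i\}$ can only increase $\sum_vR_v(U)$, and
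makes the sum split into one factor per red edge. That factor is
$\sum_{j\ne i}U_{ij}$ for an edge at $i$ and $\sum_{j,l\ne i}U_{jl}$ for any
other edge. The same holds for blue. Exactly two of the $k$ edges are at $i$,
so
\begin{equation}\label{eq:colors}
\Big(\sum_{v\in V_i}R_v(U)\Big)\Big(\sum_{v\in V_i}B_v(U)\Big)
\le\Big(\sum_{j\ne i}U_{ij}\Big)^2\Big(\sum_{j,l\ne i}U_{jl}\Big)^{k-2}.
\end{equation}

\emph{Edge independent.} Take $U_{jl}=P_{jl}^2$, so that
$\E[R_v(A)B_v(A)]=\sqrt{R_v(U)B_v(U)}$. Cauchy--Schwarz over $v\in V_i$,
followed by \eqref{eq:colors} and \eqref{eq:vol}, gives
\[
2k\,\E[C_k(A)]\le\sum_i\Big(\sum_jP_{ij}^2\Big)(\omega M)^{(k-2)/2}
=(\omega M)^{k/2}\le n^k\omega^k .
\]

\emph{Fully dependent.} Keeping only the edge $v_0v_1$ gives
$2k\,\E[C_k(A)]\le n^{k-2}M\le n^k\omega$.

\emph{Node independent.} Fix $i$ and take $U=\E_i[A]$. Then $\sum_jU_{ij}=d_i$,
and $U_{jl}=P_{jl}$ for $j,l\ne i$. Edges of one color share no node other than
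$i$, so given $x_i$ their probabilities depend on disjoint sets of independent
embeddings. As in \eqref{eq:indep}, it follows that $\E_i[R_v(A)]=R_v(U)$ and
$\E_i[B_v(A)]=B_v(U)$. Dropping either color shows that
$\sum_{v\in V_i}\E_i[R_v(A)B_v(A)]$ is at most each of the two factors on the
left of \eqref{eq:colors}. It is therefore at most $d_iM^{(k-2)/2}$. Taking
expectations and summing over $i$,
\[
2k\,\E[C_k(A)]\le M^{k/2}\le n^k\omega^{k/2}. \qedhere
\]
\end{proof}

The examples of Section~\ref{sec:hierarchy} have
$\frac1{2k}\,n(n-1)\cdots(n-k+1)\,p^{\alpha}$ expected $k$-cycles, so the
constant $\frac1{2k}$ cannot be lowered.

\subsection{Exact Triangle Bounds}\label{app:exact}

In Section~\ref{sec:proofs} we enlarged several sums by allowing repeated
indices. Leaving those terms out gives the exact answer. The factor
$(n-2)^2/(n(n-1))$ that appears below is the one that \citet{Rivin02} obtained
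for fixed graphs by optimizing over eigenvalues.

\begin{theorem}\label{thm:exact}
Let $n\ge3$ and $p\in(0,1]$. Among models on $n$ nodes with overlap $p$, the
maximum of $\E[\Delta(A)]$ is $\binom n3p^3$ in the edge independent class,
$\binom n3p^{3/2}$ in the node independent class, and $\binom n3p$ in the fully
dependent class.
\end{theorem}

\begin{proof}
The examples of Section~\ref{sec:hierarchy} attain these values, so only the
upper bounds remain. For an arbitrary model, summing $P_{ij}$ over distinct
$i,j,k$ and using \eqref{eq:vol} gives
$6\,\E[\Delta(A)]\le(n-2)M\le n(n-1)(n-2)\,p$.

For the other two classes, let $r=2$ in the edge independent case and $r=1$ in
the node independent case. Put $s_i=\sum_jP_{ij}^r$, $S=\sum_is_i$, and
$c=\frac{n-2}{n-1}$. By \eqref{eq:vol}, $S=p^{r-1}M\le n(n-1)p^r$. Fix $i$, and
let $\sum'$ run over ordered pairs of distinct nodes $j,k$ other than $i$. For
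any $n-1$ real numbers $(a_j)_{j\ne i}$,
\[
{\sum}'a_ja_k=\Big(\sum_{j\ne i}a_j\Big)^2-\sum_{j\ne i}a_j^2
\le c\,\Big(\sum_{j\ne i}a_j\Big)^2,
\qquad\text{and also}\qquad
{\sum}'P_{jk}^r=S-2s_i .
\]
In the edge independent case, apply Cauchy--Schwarz to
$\sum'(P_{ij}P_{ik})P_{jk}$ and take $a_j=P_{ij}^2$. In the node independent
case, take $a_j=\E_i[A_{ij}]$. The two bounds in the proof of
Theorem~\ref{thm:ni} then become $t_i\le c\,d_i^2$ and $t_i\le S-2s_i$, and
$\E[d_i]=s_i$. In both cases,
\[
\sum\nolimits_{j,k}\E[A_{ij}A_{ik}A_{jk}]\le\sqrt c\;s_i\sqrt{S-2s_i}.
\]
Sum over $i$, apply Cauchy--Schwarz, and use $\sum_is_i^2\ge S^2/n$:
\[
\big(6\,\E[\Delta(A)]\big)^2\le c\,S\sum_is_i(S-2s_i)
\le\frac{(n-2)^2}{n(n-1)}\,S^3\le\big(n(n-1)(n-2)\big)^2p^{3r}.
\]
Hence $\E[\Delta(A)]\le\binom n3p^{3r/2}$, as claimed.
\end{proof}

\end{document}
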